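# Structured Differential Interpolation for Reconstruction of Dynamic Sparse Channels with Minimal Pilot Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the asymptotic number of pilots needed to reconstruct a dynamic sparse channel whose time slots share only part of their path delays, and we attain it in polynomial time. The delays lie in a continuum, and the pattern in which the slots share them is arbitrary and unknown. The threshold is a count of degrees of freedom: each path gain costs one pilot, and each distinct delay costs half a pilot, however many slots it appears in. For $\tau$ slots with $K$ taps each, of which $L$ are common, it equals $K+(K-L)/2+L/(2\tau)$ pilots per slot. Below the threshold, every estimator fails almost surely. For fixed $\tau$ and $\varepsilon$ and a large number $M$ of equally spaced noiseless pilots, the proposed structured differential interpolation (SDI) algorithm succeeds within a factor $1+\varepsilon$ of the threshold. It does so for all delays and almost all gains, with $O(M^3)$ arithmetic operations.

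## I. Introduction

Every pilot spent on channel estimation is lost to data transmission, and a time-varying channel must be estimated again in every time slot. A basic question is therefore how few pilots an efficient receiver needs.

Sparsity gives a first answer. For a single slot, the annihilating filter (Prony) method recovers continuous path delays from essentially as many samples as there are unknowns [2]. Its block version treats several channels with exactly the same delays [3]. The same linear system underlies collaborative decoding of interleaved Reed–Solomon codes [4], [5].

Dynamic channels lie between these two cases, since some paths persist while others appear and disappear. Zhu *et al.* [1] modeled this by common and dynamic channel taps and proposed structured matching pursuit, without determining the number of pilots required. Convex methods for partly shared supports [6], [7] work on a grid and do not reach the count of unknowns. Distributed compressive sensing [8] gives measurement bounds for general ensembles on a grid, but its general decoder is a combinatorial search. A block annihilating filter charges every slot for the delays of all the other slots. To our knowledge, no polynomial-time method was known to reach the count of unknowns when constant fractions of the continuous delays are common and dynamic.

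In this paper, we propose the SDI algorithm, which approaches this count for every pattern of shared delays. It first computes a space of differential equations satisfied by the channel. The poles of these equations are controlled so that a shared delay is paid for only once, although its position is unknown. We then prove that, for generic gains, Gaussian elimination on this space displays one whole slot explicitly. The procedure is repeated on the remaining slots.

Several ingredients come from elsewhere. Interpolation with multiplicities follows Guruswami and Sudan [9]. Brakensiek *et al.* [10] added unobserved derivatives as variables to decode Reed–Solomon codes up to capacity; see also [11]. Lemma 3 below is a multi-slot counterpart of their local constraint count. Those decoders work with a given list of $O(M)$ candidate positions, which is not available here. The concentration in Lemma 1 is the mechanism behind Demailly's existence theorem for jet differentials [12], which also suggested Lemma 2. Differentiating with respect to generic parameters is a classical device in algebraic geometry [13], [14]. We use it to avoid the algebraic independence assumption often made in multivariate interpolation [15]. The new steps are the treatment of unknown shared delays (Lemma 2) and the extraction of a slot (Lemma 5).

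Section II gives the model and the threshold, and Section III describes the algorithm. Section IV proves its correctness and the converse. Section V evaluates the pilot overhead, and Section VI concludes.

*Notation:* $[g]=\{1,\dots,g\}$, and $v^{[j]}$ is the $j$-th derivative of $v(x)$ divided by $j!$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg 0=-\infty$. Constants in $O(\cdot)$ depend only on $\tau$ and $\varepsilon$. Complexity counts exact arithmetic operations and zero tests.

## II. System Model

We consider $\tau$ time slots with $M$ pilots each, placed on equally spaced subcarriers. A path delay is identified with the phase rotation $z$, $|z|=1$, that it causes between adjacent pilots. Slot $t$ has a finite path delay set $\Gamma^{(t)}$ and nonzero complex gains $h_z^{(t)}$. The receiver observes

$$y_k^{(t)}=\sum_{z\in\Gamma^{(t)}}h_z^{(t)}z^k,\qquad k=0,\dots,M-1. \tag{1}$$

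No grid or minimum separation is assumed. Noise is considered at the end of Section IV.

For a set of slots $T\subseteq[\tau]$, define

$$K(T)=\sum_{t\in T}|\Gamma^{(t)}|,\qquad D(T)=\Big|\bigcup_{t\in T}\Gamma^{(t)}\setminus\bigcup_{t\notin T}\Gamma^{(t)}\Big|.$$

If all other slots are revealed, $K(T)$ complex gains and $D(T)$ real delays remain unknown. We will show that the pilot threshold is

$$M^*=\max_{\varnothing\ne T\subseteq[\tau]}\frac{K(T)+D(T)/2}{|T|}. \tag{2}$$

It is convenient to treat first the damped model, in which the $z$ are arbitrary complex numbers. A delay is then a complex unknown, and we assume, for some $\varepsilon\in(0,1)$, that

$$K(T)+D(T)\le(1-\varepsilon)|T|M\qquad\text{for all }T\subseteq[\tau]. \tag{3}$$

We represent slot $t$ and its measurements by

$$f_t(x)=\sum_{z\in\Gamma^{(t)}}\frac{h_z^{(t)}}{x-z},\qquad p_t(x)=\sum_{k=0}^{M-1}y_k^{(t)}x^{-k-1}.$$

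Expansion at infinity gives

$$\deg\,(f_t-p_t)^{[j]}\le -M\qquad\text{for all }j\ge0. \tag{4}$$

Reconstruction means computing each $f_t$ in lowest terms. As in Prony's method, the delays and gains are then its poles and residues.

## III. The Proposed SDI Algorithm

The algorithm recovers one slot per round. In a given round, let $T$ be the set of unrecovered slots, relabeled as $[g]$. Let $S$ be the set of delays of the recovered slots, stored as $\Lambda(x)=\prod_{z\in S}(x-z)$. Put

$$\eta=\frac\varepsilon5,\qquad \delta=\frac{(\eta/2)^{g+1}}{\tau2^{g+2}}.$$

Let $r,m,u$ be the positive integers supplied by Lemma 1 below, which do not depend on $M$, and put

$$\kappa=m+r+1,\qquad B=\lfloor(1-2\eta)guM\rfloor,\qquad \Delta_i=\lceil\eta uM\rceil+i\kappa .$$

We use variables $Y_{t,j}$ for $t\in[g]$ and $0\le j\le r$. A monomial $Y^a$ has slot degrees $|a_t|=\sum_j a_{t,j}$, total degree $|a|=\sum_t|a_t|$, and weight $w(a)=\sum_{t,j}ja_{t,j}$. Monomials are ordered by total degree, then by weight, then lexicographically. Let

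$$\mathcal P=\operatorname{span}\{Y^a:\ w(a)\le m,\ |a_t|\le u\text{ for all }t\},$$

and let $\mathcal P[x]$ consist of the sums $Q=\sum_a q_a(x)Y^a$ of these monomials with polynomial coefficients. For $\varphi=(\varphi_1,\dots,\varphi_g)$, write $Q[\varphi]$ for the result of substituting $Y_{t,j}=\varphi_t^{[j]}$.

We assume $M\ge M_0$, where $M_0$ is the maximum over $g\in[\tau]$ of $(\kappa\dim\mathcal P+1)/(\eta u)$. Then

$$\eta uM\ge1,\qquad \Delta_i\le2\eta uM\quad(0\le i\le\dim\mathcal P). \tag{5}$$

The pseudocode is given in Algorithm 1, and its two parts are explained below. It declares failure if a step cannot be carried out.

> **Algorithm 1: SDI**
>
> **Input:** the measurements (1) and $\varepsilon$. **Output:** $f_1,\dots,f_\tau$.
>
> Start with $T=[\tau]$ and $\Lambda=1$. While $T\neq\varnothing$:
>
> 1. For $0\le i\le\dim\mathcal P$, compute a basis of the interpolation space $\mathcal Q_{\Delta_i}$.
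> 2. Compute the reduced echelon basis of its span $U_i$ over the rational functions in $x$.
> 3. Take the least $i$ with $U_i=U_{i+1}$. Let $Q_*$ be the monic element of $U_i$ with the smallest leading monomial.
> 4. Write this monomial as $\mu=\prod_tY_{t,0}^{k_t}$, and take the least $t$ with $k_t>0$. Output as $f_t$ the coefficient of $\mu/Y_{t,0}$ in $Q_*$, divided by $-k_t$.
> 5. Remove $t$ from $T$. Replace $\Lambda$ by its least common multiple with the denominator of $f_t$.

*1) Joint Interpolation (step 1):* Let $\varnothing\neq A\subseteq[g]$. A tuple $\varphi$ of complex formal Laurent series in $x-z$ has *type $A$ at $z$* if $\varphi_t$ has at most a simple pole for $t\in A$, and no pole for $t\notin A$. The space $\mathcal Q_\Delta$ consists of all $Q\in\mathcal P[x]$ with $\deg_xQ\le\Delta$ that satisfy the following conditions.

- **(C1)** For every $z\in\mathbb C$, every $A$, and every $\varphi$ of type $A$ at $z$, the pole of $Q[\varphi]$ at $z$ has order at most $u(|A|+1)$.
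- **(C2)** If $z\in S$, this order is at most $u|A|$.
- **(C3)** In the expansion $Q=\sum_a\beta_a(x)\prod_{t,j}(Y_{t,j}-p_t^{[j]})^{a_{t,j}}$, we have $\deg\beta_a\le\Delta-B+M|a|$ for all $a$.

Thus each gain and each unknown delay is charged $u$ poles.

These conditions form a finite linear system. A monomial of $\mathcal P$ has pole order at most $m+u|A|$ on a tuple of type $A$. Hence the forbidden Laurent coefficients involve only the values $q_a^{[l]}(z)$ with $l<m$ and finitely many coefficients of $\varphi$. Requiring them to vanish identically in $\varphi$ gives two finite lists of expressions $\sum c_{a,l}q_a^{[l]}(x)$, independent of $z$ and $M$. Condition (C1) says that those in the first list vanish identically, and (C2) says that those in the second are divisible by $\Lambda$. Together with (C3), there are $O(M)$ equations in $O(M)$ unknowns.

*2) Slot Extraction (steps 2–5):* We will show that every interpolant satisfies $Q[f]=0$, where $f=(f_1,\dots,f_g)$. These nonlinear differential equations never have to be solved. Once their span stops growing, its last echelon row is a product of powers of the $Y_{t,0}-f_t$, from which step 4 reads off a slot.

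The algorithm is not given the sparsity levels or the pattern of shared delays.

## IV. Performance Analysis

We first show that interpolants exist and vanish on the channel, then analyze the extraction, and finally derive the pilot threshold.

All dimension counts rest on one concentration property. Let $\mathcal B$ be the set of arrays $b=(b_{t,j})_{t\in[g],\,1\le j\le r}$ of nonnegative integers with $w(b)\le m$.

**Lemma 1.** *There are $r,m,u$ such that, for $b$ uniform on $\mathcal B$ and each $t$,*

$$\Pr\{(1-2\eta)u\le|b_t|\le(1-\eta)u\}\ge1-\delta,\qquad \mathbb E[m-w(b)]\le\delta u.$$

*Proof.* Put $n=gr$, $H=\sum_{j=1}^r1/j$, $\lambda=1-3\eta/2$, and $u=\lceil mH/(\lambda(n+1))\rceil$. Fix $r$ and let $m\to\infty$. The vector $(jb_{t,j}/m)$ converges in distribution to a uniform point $\xi$ of the simplex $\{\xi\ge0,\ \sum\xi_{t,j}\le1\}\subset\mathbb R^n$. The coordinates of $\xi$ and the slack $1-\sum\xi_{t,j}$ have mean $1/(n+1)$, variance at most $1/(n+1)^2$, and negative covariances.

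Hence $\mathbb E[m-w(b)]/u\to\lambda/H$. Also, $|b_t|/u$ converges in distribution to $\lambda(n+1)H^{-1}\sum_j\xi_{t,j}/j$, which has mean $\lambda$ and variance at most $H^{-2}\sum_j j^{-2}<2/H^2$. By Chebyshev's inequality, this limit differs from $\lambda$ by at least $\eta/2$ with probability at most $8/(\eta H)^2$. Choose $r$ so that $1/H<\delta$ and $8/(\eta H)^2<\delta$, and then take $m$ large. ∎

Put $W=(u+1)^g|\mathcal B|$. Deleting the factors $Y_{t,0}$ from a monomial of $\mathcal P$ leaves some $b\in\mathcal B$, and each $b$ arises at most $(u+1)^g$ times. Lemma 1 therefore gives, over the monomials of $\mathcal P$,

$$\sum_a(m-w(a))\le\delta uW,\qquad \#\{a:|a|<(1-2\eta)gu\}\le g\delta W. \tag{6}$$

### A. Joint Interpolation

Condition (C1) concerns every point of the plane, so it cannot be paid for point by point. We satisfy it with polynomials that do not involve $x$.

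**Lemma 2.** *There is a subspace $V\subseteq\mathcal P$ with $\dim V\ge\frac12(\eta/2)^gW$ whose elements satisfy (C1).*

*Proof.* For $j\ge1$, let $\rho_{t,j}=Y_{t,j}/Y_{t,0}$, with weight $j$. Let $E$ be the space with basis $\{\rho^b:b\in\mathcal B\}$, and put $\rho_t(s)=1+\sum_{j=1}^r\rho_{t,j}s^j$.

For each nonempty $A$, fix $t_0\in A$ and define, modulo $s^{r+1}$,

$$\sigma_t(s)=\begin{cases}1/\rho_{t_0}(s),&t=t_0,\\ \rho_t(s)/\rho_{t_0}(s),&t\in A\setminus\{t_0\},\\ \rho_t(s),&t\notin A.\end{cases}$$

The coefficient $\sigma_{t,j}$ of $s^j$ is a polynomial in the $\rho$'s, homogeneous of weight $j$. The substitution $\rho\mapsto\sigma$ is its own inverse, so $\{\sigma^b:b\in\mathcal B\}$ is another basis of $E$. Define

$$E_A=\operatorname{span}\{\sigma^b:|b_{t_0}|\le u\},\qquad E_0=\operatorname{span}\{\rho^b:|b_t|\le(1-\eta)u\text{ for all }t\}.$$

By Lemma 1, their codimensions in $E$ are at most $\delta|\mathcal B|$ and $g\delta|\mathcal B|$, respectively. Since $(g+2^g)\delta\le1/2$, the space $E_*=E_0\cap\bigcap_AE_A$ has dimension at least $|\mathcal B|/2$. Let

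$$V=\bigoplus_{k}\Big(\prod_tY_{t,0}^{k_t}\Big)E_*,$$

where each integer $k_t$ ranges over $[(1-\eta)u,u]$. The summands lie in $\mathcal P$ because $E_*\subseteq E_0$. The sum is direct because their slot degrees differ. Each $k_t$ takes at least $\eta u\ge\eta(u+1)/2$ values, which gives the dimension bound.

Now let $\varphi$ have type $A$ at $z$. Suppose first that $\varphi_t$ has order exactly $-1$ for $t\in A$ and exactly $0$ otherwise. Put $\psi_{t_0}=1/\varphi_{t_0}$, $\psi_t=\varphi_t/\varphi_{t_0}$ for $t\in A\setminus\{t_0\}$, and $\psi_t=\varphi_t$ otherwise. Since $\rho_t(s)$ evaluates to the truncation of $\varphi_t(x+s)/\varphi_t(x)$, we have

$$\sigma_{t,j}[\varphi]=\psi_t^{[j]}/\psi_t .$$

All the $\psi_t$ are regular at $z$. Only $\psi_{t_0}$ vanishes there, and its zero is simple. Thus $\sigma^b[\varphi]$ has pole order at most $|b_{t_0}|$, and every element of $E_*\subseteq E_A$ gives pole order at most $u$. The factor $\prod_t\varphi_t^{k_t}$ adds at most $u|A|$.

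Finally, for $Q\in V$, each Laurent coefficient of $Q[\varphi]$ is a polynomial in finitely many coefficients of $\varphi$. The bound therefore extends by continuity to all $\varphi$ of type $A$. ∎

At a known delay, the extra charge $u$ can be removed with few equations.

**Lemma 3.** *For each $z$, condition (C2) at $z$ holds on a subspace of $\mathcal P[x]$ of codimension at most $2^g\delta uW$.*

*Proof.* Translate $z$ to $0$ and fix $A$. Put $X_{t,j}=Y_{t,j}+Y_{t,j-1}/x$ for $t\in A$, with $Y_{t,-1}=0$, and put $X_{t,j}=Y_{t,j}$ otherwise. For $\varphi$ of type $A$ and $t\in A$, the series $X_{t,j}[\varphi]=(x\varphi_t)^{[j]}/x$ has at most a simple pole. So $X^a[\varphi]$ has pole order at most $u|A|$ whenever $Y^a\in\mathcal P$.

For $t\in A$, the inverse substitution is $Y_{t,j}=\sum_{l\le j}(-x)^{l-j}X_{t,l}$. It preserves slot degrees and contributes one factor $1/x$ for each unit of weight lost. Hence every $Q\in\mathcal P[x]$ equals $\sum_a\tilde q_a(x)X^a$ over the same index set, where $\tilde q_a$ has pole order at most $m-w(a)$ at $0$. By (6), making all the $\tilde q_a$ regular takes at most $\delta uW$ linear equations. Sum over $A$. ∎

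In the next two lemmas the delays are fixed complex numbers and the gains are independent indeterminates. We run the round over the field $\mathbb F=\mathbb C(h)$ that they generate. Let $\mathcal N$ be the $\mathbb F$-span of the complex solutions of (C1) and (C2). The equations for these two conditions have complex coefficients, so $\mathcal N$ is also their solution space over $\mathbb F$. It is closed under multiplication by $\mathbb F[x]$.

Put $Z_{t,j}=Y_{t,j}-f_t^{[j]}$. For $Q=\sum_a\gamma_a(x)Z^a$, define

$$\nu(Q)=\max_a\,(\deg\gamma_a-M|a|).$$

When we pass in either direction between this expansion and the one in (C3), each variable lost is replaced by a factor of degree at most $-M$, by (4). Consequently,

$$\mathcal Q_\Delta=\{Q\in\mathcal N:\ \deg_xQ\le\Delta,\ \nu(Q)\le\Delta-B\}, \tag{7}$$

where $\deg_x$ always refers to the coefficients in the variables $Y$. These spaces increase with $\Delta$.

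**Lemma 4.** *Under (3), $\mathcal Q_{\Delta_0}\ne0$. Moreover, $Q[f]=0$ for every $Q\in\mathcal Q_\Delta$ with $\Delta\le2\eta uM$.*

*Proof.* The elements of $V[x]$ of degree at most $\Delta_0$ satisfy (C1). They form a space of dimension greater than $(\eta/2)^{g+1}uMW$.

Since $|S|\le\tau M$, Lemma 3 secures (C2) with at most $\tau2^g\delta uMW$ equations. In (C3), $\deg\beta_a\le\Delta_0$ holds automatically, so index $a$ needs at most $\max(B-M|a|,0)$ equations. By (6), these total at most $g^2\delta uMW$. As $(\tau2^g+g^2)\delta<(\eta/2)^{g+1}$, a nonzero solution remains.

For the second claim, $Q[f]$ can have finite poles only at delays of the slots in $T$. At such a delay $z$, the tuple $f$ has type $\{t\in T:z\in\Gamma^{(t)}\}$. For complex solutions of (C1) and (C2), the pole bounds hold for all complex gains, hence for indeterminate gains. By linearity they hold on $\mathcal N$. The number of finite poles of $Q[f]$, with multiplicity, is therefore at most

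$$u\,(K(T)+D(T))\le(1-\varepsilon)guM.$$

If $Q[f]\neq0$, its degree is thus at least $-(1-\varepsilon)guM$. But (5) and (7) give

$$\deg Q[f]=\deg\gamma_0\le\Delta-B<3\eta uM-(1-2\eta)guM\le-(1-\varepsilon)guM.$$

Hence $Q[f]=0$. ∎

### B. Slot Extraction

The spaces $U_i$ are nested, nonzero, and of dimension at most $\dim\mathcal P$ over $\mathbb F(x)$. So step 3 finds an index $i<\dim\mathcal P$ with $U_i=U_{i+1}$. Write $U=U_i$ and $\Delta=\Delta_i$. Then

$$\mathcal Q_\Delta\text{ spans }U,\qquad \mathcal Q_{\Delta+\kappa}\subseteq U. \tag{8}$$

**Lemma 5.** *Under (3), $Q_*=\prod_{t}(Y_{t,0}-f_t)^{k_t}$ for some nonnegative integers $k_t$, not all zero.*

*Proof.* We use (8) to show that $U$ is invariant under enough operators to determine its smallest element.

*Step 1: Operators preserving $\mathcal N$.* For $v\in\mathbb F(x)$, define

$$J_{t,v}=\sum_jv^{[j]}\frac{\partial}{\partial Y_{t,j}},\qquad G_{t,v}=\sum_j\sum_{l\le j}v^{[l]}Y_{t,j-l}\frac{\partial}{\partial Y_{t,j}}.$$

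Neither operator increases weights or slot degrees. The values $(J_{t,v}Q)[\varphi]$ and $(G_{t,v}Q)[\varphi]$ are the derivatives of $Q[\varphi]$ at $s=0$ when $\varphi_t$ is replaced by $\varphi_t+sv$ and by $(1+sv)\varphi_t$, respectively. If $v\in\mathbb C(x)$ is regular at a point, both replacements preserve types there, so both operators preserve the pole bounds there. By linearity, $J_{t,v}$ and $G_{t,v}$ preserve $\mathcal N$ for all $v\in\mathbb F[x]$.

The operator $(x-z)^\kappa J_{t,1/(x-z)}$ also preserves $\mathcal N$. At points other than $z$, the preceding argument applies. At $z$, the factor $(x-z)^{r+1}$ makes all coefficients polynomial, so the pole order on type $A$ is at most $m+u|A|$. The remaining factor $(x-z)^m$ lowers this to $u|A|$.

Finally, let $\partial_{t,z}$ differentiate the coefficients of the monomials $Y^a$ with respect to $h_z^{(t)}$. It preserves $\mathcal N$, because $\mathcal N$ is spanned by elements independent of the gains.

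*Step 2: Varying one gain.* For $z\in\Gamma^{(t)}$, put

$$\nabla_{t,z}=\partial_{t,z}+J_{t,1/(x-z)}.$$

This derivation annihilates $x$ and every variable $Z_{t',j}$. It therefore acts on $\sum\gamma_aZ^a$ by differentiating each $\gamma_a$ with respect to $h_z^{(t)}$, which does not increase $\nu$. By Step 1 and (7),

$$(x-z)^\kappa\nabla_{t,z}\mathcal Q_\Delta\subseteq\mathcal Q_{\Delta+\kappa}.$$

Thus (8) gives $\nabla_{t,z}\mathcal Q_\Delta\subseteq U$.

*Step 3: Rescaling the gains of a slot.* Let $v=x^e$ with $0\le e\le r$, and write

$$vf_t=\pi+\sum_{z\in\Gamma^{(t)}}\frac{v(z)h_z^{(t)}}{x-z},$$

where $\pi\in\mathbb F[x]$ has degree less than $r$. Define $R_{t,l}=\sum_{j=l}^rZ_{t,j-l}\,\partial/\partial Z_{t,j}$. The Leibniz rule gives $G_{t,v}-J_{t,vf_t}=\sum_lv^{[l]}R_{t,l}$, and hence

$$\sum_lv^{[l]}R_{t,l}+\sum_zv(z)h_z^{(t)}\nabla_{t,z}\;=\;G_{t,v}-J_{t,\pi}+\sum_zv(z)h_z^{(t)}\partial_{t,z}. \tag{9}$$

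The left side raises $\nu$ by at most $r$. The right side preserves $\mathcal N$ and raises $\deg_x$ by at most $r$. So the operator (9) maps $\mathcal Q_\Delta$ into $\mathcal Q_{\Delta+\kappa}\subseteq U$.

By Step 2, $\sum_lv^{[l]}R_{t,l}$ also maps $\mathcal Q_\Delta$ into $U$. Being $\mathbb F(x)$-linear, it preserves $U$. Taking $e=0,1,\dots,r$ in turn shows that every $R_{t,l}$ preserves $U$.

*Step 4: The smallest element.* Our order compares total degrees first, so leading terms are the same in the variables $Y$ and $Z$. For $l\ge1$, the operator $R_{t,l}$ preserves total degree and lowers weight. Thus all monomials of $R_{t,l}Q_*\in U$ are smaller than the leading monomial of $Q_*$. By minimality, $R_{t,l}Q_*=0$.

For $l=r$ this reads $Z_{t,0}\,\partial Q_*/\partial Z_{t,r}=0$, so $Q_*$ does not involve $Z_{t,r}$. Taking $l=r-1,\dots,1$ removes $Z_{t,r-1},\dots,Z_{t,1}$ in the same way.

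Let $\prod_tZ_{t,0}^{k_t}$ be the leading monomial of $Q_*$. Then $(R_{t,0}-k_t)Q_*\in U$ contains only smaller monomials, so it vanishes. Thus $Q_*$ is homogeneous of degree $k_t$ in each $Z_{t,0}$, and $Q_*=\prod_tZ_{t,0}^{k_t}$. Lemma 4 gives $Q_*[f]=0$, so some $k_t$ is positive. ∎

### C. The Pilot Threshold

We now return to numerical gains, starting with the damped model.

**Theorem 1.** *Let $M\ge M_0(\tau,\varepsilon)$, and let $\Gamma^{(1)},\dots,\Gamma^{(\tau)}\subset\mathbb C$ be any sets satisfying (3). There is a nonzero polynomial of degree $O(M)$ in the gains such that, wherever it does not vanish, Algorithm 1 reconstructs all slots with $O(M^3)$ operations.*

*Proof.* Over $\mathbb F$, Lemma 5 shows that step 4 outputs the true $f_t$, so step 5 updates $\Lambda$ correctly. Since (3) holds for every $T$, all $\tau$ rounds succeed.

To specialize the gains, consider one of the $O(1)$ linear systems solved in step 1. It has size $O(M)$, and its entries are polynomials of degree at most $gu$ in the gains. Choose a nonzero minor whose size is its rank. Cramer's rule gives a kernel basis with entries of degree $O(M)$ in the gains. This specializes to a kernel basis wherever the minor is nonzero.

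Write that basis as a matrix with one column for each monomial of $\mathcal P$. Its entries are polynomials in $x$ and the gains. Choose a nonsingular square submatrix on the pivot columns. The reduced echelon form is the inverse of this submatrix times the chosen rows. Rank cannot increase under specialization, so the echelon form specializes correctly whenever the determinant of the submatrix remains a nonzero polynomial in $x$. It suffices that one chosen nonzero coefficient of this determinant does not vanish. That coefficient has degree $O(M)$ in the gains, since there are $O(1)$ columns.

The required polynomial is the product of all the chosen minors, all the chosen coefficients, and all the gains.

Each linear system is formed and solved in $O(M^3)$ operations. In step 2, the $O(M)$ rows can be tested for independence one at a time, using minors of bounded size at a cost of $O(M^2)$ per row. What remains is a bounded number of products, divisions and greatest common divisors of polynomials of degree $O(M)$. ∎

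For physical delays we combine Theorem 1 with the classical forward–backward device [16].

**Theorem 2.** *Consider the model (1) with $|z|=1$, and let $M^*$ be given by (2).*

1. *If $M\ge M_0(2\tau,\varepsilon)$ and $M^*\le(1-\varepsilon)M$, then for all delays and almost all gains, SDI applied to the measurements and their conjugate reversals reconstructs the channel with $O(M^3)$ operations.*
2. *Fix which paths are active in which slots, and draw the delays and gains from any joint density. If $M<M^*$, every measurable estimator fails to reconstruct the channel with probability one. This holds for any fixed choice of $M$ pilot frequencies per slot.*

*Proof.* 1) Since $\bar z=z^{-1}$,

$$\overline{y^{(t)}_{M-1-k}}=\sum_{z\in\Gamma^{(t)}}\overline{h_z^{(t)}}\,z^{1-M}z^k .$$

This gives a second copy of each slot, with the same delays. Consider a set $T'$ of these $2\tau$ slots. Let $T_1$ contain the original slots with at least one copy in $T'$, and let $T_2\subseteq T_1$ contain those with both. The left side of (3) for $T'$ is $K(T_1)+K(T_2)+D(T_2)$. Since $D(T_2)\le D(T_1)$, this is at most

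$$\sum_{l=1}^2\Big(K(T_l)+\tfrac12D(T_l)\Big)\le M^*(|T_1|+|T_2|)=M^*|T'|.$$

So Theorem 1 applies. Its polynomial is now evaluated at the pairs $(h,\bar hz^{1-M})$. These are obtained from the pairs $(\operatorname{Re}h,\operatorname{Im}h)$ by an invertible complex linear substitution. The result is a nonzero polynomial in real variables, whose zero set has measure zero.

2) Choose $T$ with $n=2K(T)+D(T)>2|T|M$. Let $\theta\in\mathbb R^n$ collect the gains in $T$ and the angles of the $D(T)$ delays that occur only in $T$. Fix all other parameters. The slots outside $T$ do not depend on $\theta$, and the measurements in $T$ are a real-analytic map $\mathbb R^n\to\mathbb R^{2|T|M}$.

Outside a null set, this map has locally constant rank less than $n$. By the constant rank theorem, its fibers are then locally coordinate slices of positive dimension. Outside another null set, the delays are distinct and the gains nonzero, so the channel determines $\theta$ up to countably many choices. An estimator is constant on each fiber, and is therefore correct at no more than countably many of its remaining points. By Fubini's theorem, it is correct on a null set of $\theta$. Integrating over the other parameters finishes the proof. ∎

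The exceptional gains cannot be avoided. If all slots have identical delays and gains, they carry no more information than one slot.

The distortion is also locally linear in the noise. Fix a channel covered by Theorem 1 or Theorem 2(1), and add noise of norm at most $\zeta$ to (1). Replace each zero test by the test $|\cdot|\le\sqrt\zeta$. Every quantity in the noiseless run is a rational function of the input that is regular at the true input. By induction along this finite run, for small $\zeta$ each quantity changes by at most a constant times $\zeta$, and every test has the same outcome. Simple poles and their residues depend analytically on the output coefficients. Hence the delay and gain errors are at most $C\zeta$ for $\zeta\le\zeta_0$, where $C$ and $\zeta_0>0$ depend on the channel.

## V. Comparison Results

In this section, we evaluate the threshold under the temporal correlation model of [1]. Its overlap condition is needed only for adjacent slots.

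**Corollary 1.** *Suppose that $|\Gamma^{(t)}|\le K$ for all $t$, and that $|\Gamma^{(t)}\setminus\Gamma^{(t')}|\le K-L$ whenever $|t-t'|=1$. Then*

$$M^*\le K+\frac{K-L}{2}+\frac{L}{2\tau}. \tag{10}$$

*Equality holds if every slot has $K$ taps and every slot after the first has $K-L$ delays not seen before.*

*Proof.* Always $K(T)\le K|T|$. If $T\ne[\tau]$, each maximal interval $I$ of $T$ is adjacent to a slot outside $T$. At most $(K-L)|I|$ delays of the slots in $I$ are missing from that slot, so $D(T)\le(K-L)|T|$. For $T=[\tau]$, we have $D(T)\le K+(\tau-1)(K-L)$, with equality in the stated case. ∎

The equality case includes $L$ common taps with distinct dynamic taps. It also includes birth–death channels in which no tap is common to all slots.

An arbitrarily long sequence can be covered by windows of $\lceil1/\varepsilon\rceil$ slots. For small $\varepsilon$ and large $K$, it is then reconstructed from $(1+c\varepsilon)(K+(K-L)/2)$ pilots per slot, where $c$ is an absolute constant. No initial training phase is needed, and the cost per slot is independent of the length of the sequence.

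For comparison, take $L$ common taps and distinct dynamic taps. A forward–backward block annihilating filter for a group of $g$ slots has $n=L+g(K-L)$ unknown coefficients and $2g(M-n)$ equations. Even with the best group size, it therefore needs

$$M\ge\min_{1\le g\le\tau}\Big(1+\frac1{2g}\Big)\big(L+g(K-L)\big). \tag{11}$$

The following values of $M/K$ are computed from (10) and (11) for $\tau=10$.

| $L/K$ | 0 | 0.5 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Single-slot filter | 1.5 | 1.5 | 1.5 | 1.5 | 1.5 |
| Best block filter (11) | 1.5 | 1.5 | 1.5 | 1.375 | 1.05 |
| Threshold approached by SDI (10) | 1.5 | 1.275 | 1.14 | 1.095 | 1.05 |

The block filter gains nothing from temporal correlation until more than 80% of the taps are common. The threshold falls linearly in $L$ over the whole range.

## VI. Conclusions

We showed that the pilot overhead of a dynamic sparse channel with continuous delays is given asymptotically by the count (2), for every pattern of shared delays. No estimator succeeds below this count, and for a fixed number of slots the SDI algorithm approaches it with cubic complexity. Thus partial sharing of delays can be exploited in full in polynomial time.

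The result is asymptotic. The proof uses a derivative order $r$ that is exponential in $1/\delta$, so $M_0$ and the constant in $O(M^3)$ are far too large for a practical receiver, and the noise bound is only local. Smaller constants, and uniform stability for well-separated delays, remain open.
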